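# LEAST FAVORABLE DISTRIBUTIONS THAT ARE NEITHER NORMAL NOR DISCRETE: MOMENT CONSTRAINTS AND EVEN POWER LOSS

Claude

*Autonomous unpublished manuscript*

We consider the estimation of a normal mean, with variance 1 and finitely many moment constraints on the prior, when the loss is the $q$th power of the error and $q\ge4$ is an even integer. For squared error, Feldman (1991) showed that the least favorable distribution is normal or discrete. We ask what becomes of this alternative.

We prove that a proper Bayes estimator whose risk function is a polynomial must be affine. It follows that a least favorable distribution is either discrete, or has a normal density multiplied by a trigonometric polynomial whose frequencies are proportional to the zeros of the Hermite polynomial of degree $q-1$. For upper bounds on even moments we determine which case occurs and when the support is finite.

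When the moments of orders $2,4,\dots,q$ are bounded, the second case holds on a nonempty open set of bounds, and there a linear estimator is exactly minimax. For $q=4$ we find all such bounds explicitly. A single bound on the $p$th absolute moment always gives discrete distributions, with finite support if and only if $p>q$.

*Key words and phrases.* Minimax risk, moment constraints, least favorable distribution, linear estimator, algebraic differential equation.

**1. Introduction.** Let $X=\theta+Z$, where $Z\sim N(0,1)$ and $\theta$ is independent of $Z$ with a proper prior distribution $\tau$. Throughout, $q\ge4$ is an even integer. Put

$$R(\theta,\delta)=E\big[(\delta(X)-\theta)^q\mid\theta\big],\qquad r(\tau,\delta)=E_\tau R(\theta,\delta),\qquad r(\tau)=\inf_\delta r(\tau,\delta),$$

and let $\delta_\tau$ be the Bayes estimator. A prior is *least favorable* in a class $P$ if it maximizes $r(\tau)$ over $P$. An estimator is *minimax* if it minimizes $\sup_{\tau\in P}r(\tau,\delta)$. We call a prior *discrete* if its support has no finite accumulation point. Our main class is

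$$P_k=\{\tau: E_\tau\theta^{2j}\le m_j,\ j=1,\dots,k\},\qquad 0<m_j\le\infty,\quad m_k<\infty .$$

Under squared error the least favorable prior in $P_k$ is normal or discrete. The question is whether this is a property of the normal model and the moment constraints, or of the loss. It turns out to depend on the loss, and the normal family has to be enlarged as follows.

Let $\phi_\sigma$ be the $N(0,\sigma^2)$ density and $\phi=\phi_1$. Let $He_n=(-1)^n\phi^{(n)}/\phi$, and let $\Xi$ be the set of zeros of $He_{q-1}$. These are real and simple, and $0$ is one of them. A prior is *modulated normal*, with parameters $\mu\in\mathbb R$ and $\sigma>0$, if it has a density

$$\phi_\sigma(\theta-\mu)\,T(\theta-\mu),\qquad T(\theta)=\sum_{\xi\in\Xi}A_\xi e^{i\xi\theta/\sqrt b}\ \ge0,\qquad b=\frac{\sigma^2}{1+\sigma^2}.$$

This family has $q$ real parameters. For $q=2$ the same definition would give the normal family.

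We shall show that the least favorable priors with nondiscrete support, in classes defined by finitely many moments, are exactly the modulated normal priors. Loss exponents other than even integers are not treated.

**2. Background.** Feldman (1991) showed that an accumulation point in the support of the least favorable prior makes the risk function a polynomial. For squared error this polynomial is $a_0+a_1\theta^2$, and a comparison with the admissible estimators $bx$ identifies the estimator. For $q\ge4$ there are $q/2+1$ coefficients and still only one slope, so the comparison is inconclusive. Theorem 1 replaces it.

Donoho and Johnstone (1994) related minimax estimation over $l_p$ balls with $l_q$ error to the scalar problem with constraint $E|\theta|^p\le m$. Dytso et al. (2018) showed that for $p=q$ the normal prior is asymptotically hardest as the signal-to-noise ratio grows. Recent bounds on the support for a bounded mean and squared error are given by Barletta and Dytso (2026).

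Akyol, Viswanatha and Rose (2012) gave a condition on characteristic functions for a Bayes estimator to be linear under even power loss. The work closest to ours is Barnes, Dytso, Liu and Poor (2024). Their Theorem 12 shows that modulated normal priors with a single frequency have linear Bayes estimators. The implication (c)$\Rightarrow$(b) of Theorem 1 is essentially theirs, and we use their reduction to a convolution equation for its converse. We know of no earlier proof of (a)$\Rightarrow$(b), and no earlier appearance of these priors as least favorable distributions.

We use one arithmetic result, due to Schur (1931) [see also Hajir (2009), Section 1]: *for every $n\ge1$ the Laguerre polynomial*

$$L_n^{(1)}(c)=\sum_{j=0}^n\binom{n+1}{n-j}\frac{(-c)^j}{j!}$$

*is irreducible over the rationals.* Its zeros are positive [Szegő (1975)].

Several devices are borrowed. Rescaling an algebraic differential equation is described in Steinmetz (2017). Deducing periodicity from uniqueness of Laurent expansions follows Eremenko (2006). Equation (1.7) below is an equilibrium relation of Stieltjes's type [Szegő (1975), Section 6.7]. Deciding boundedness of a support by comparing growth rates is familiar from channel capacity [Fahs and Abou-Faycal (2018)].

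We now collect some elementary facts. Put

$$F(z,a)=\int(a-\theta)^{q-1}\phi(z-\theta)\,d\tau(\theta).$$

This is a polynomial in $a$ whose coefficients are entire in $z$. Its leading coefficient is the marginal density $h(z)$. For real $x$ it is strictly increasing in $a$, and $\delta_\tau(x)$ is its only real zero. Since $r(\tau)\le EZ^q<\infty$, the Bayes estimator is unique up to null sets. If $\tau$ is not a point mass, the implicit function theorem shows that $\delta_\tau$ is real analytic, with

$$\delta_\tau'(x)=\frac{E[(\delta_\tau(x)-\theta)^q\mid x]}{(q-1)\,E[(\delta_\tau(x)-\theta)^{q-2}\mid x]}>0 .$$

(A) *We have $\delta_\tau(x)=O(1+|x|)$. Hence $R(\theta,\delta_\tau)$ extends to an entire function, which is $O(1+\theta^q)$ on the real line.*

Indeed, $h(x)\ge ce^{-x^2}$ for some $c>0$, and $u^q\phi(u)\le Ce^{-x^2}$ for $|u|\ge2|x|$. Thus $E[(x-\theta)^q\mid x]\le(2x)^q+C/c$. Minkowski's inequality and the optimality of $\delta_\tau(x)$ give $|\delta_\tau(x)-x|\le2E[(x-\theta)^q\mid x]^{1/q}$.

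(B) *The function $\delta_\tau(x)-x$ cannot be nonnegative on a half-line $[x_0,\infty)$, or nonpositive on a half-line $(-\infty,x_0]$. Moreover $\sup_\theta R(\theta,\delta_\tau)>r(\tau)$, so the risk is not constant.*

In the first case $F(x,x)\le0$ for $x\ge x_0$, whereas

$$\int_{x_0}^\infty F(x,x)\,dx=\int\!\!\int_{x_0-\theta}^\infty u^{q-1}\phi(u)\,du\,d\tau(\theta)>0 .$$

The second case is symmetric. In particular $X$ is not Bayes, so $r(\tau)<EZ^q$. But every estimator has maximum risk at least $\sup_\sigma r(N(0,\sigma^2))=EZ^q$.

(C) *If $\tau^*$ is least favorable in a convex class $P$, then $r(\tau,\delta_{\tau^*})\le r(\tau^*)$ for all $\tau\in P$. Hence $\delta_{\tau^*}$ is the unique minimax estimator, and it is Bayes for every least favorable prior.*

To see this, put $\tau_\varepsilon=(1-\varepsilon)\tau^*+\varepsilon\tau$. Then

$$r(\tau^*)\ge r(\tau_\varepsilon)\ge(1-\varepsilon)r(\tau^*)+\varepsilon\, r(\tau,\delta_{\tau_\varepsilon}),$$

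so $r(\tau,\delta_{\tau_\varepsilon})\le r(\tau^*)$. As $\varepsilon\to0$, $\delta_{\tau_\varepsilon}\to\delta_{\tau^*}$ pointwise, and Fatou's lemma applies.

(D) *The function $r(\tau)$ is continuous under weak convergence.*

The functions $\theta^j\phi(x-\theta)$ are bounded and continuous in $\theta$. So along a convergent sequence of priors, $\min_a\int(a-\theta)^q\phi(x-\theta)\,d\tau$ converges for every $x$. It is dominated by $\int(x-\theta)^q\phi(x-\theta)\,d\tau$, which also converges and whose integral over $x$ is always $EZ^q$. The extended dominated convergence theorem gives (D).

**3. The main theorems.**

**THEOREM 1.** *Let $q\ge4$ be even, and let $\tau$ be a prior that is not a point mass. The following are equivalent.*

(a) *$R(\theta,\delta_\tau)$ is a polynomial in $\theta$.*

(b) *$\delta_\tau$ is affine.*

(c) *$\tau$ is modulated normal.*

*In this case $\delta_\tau(x)=\mu+b(x-\mu)$.*

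PROOF. Clearly (b) implies (a). Steps 1–6 prove the converse, and Step 7 shows that (b) and (c) are equivalent. Assume (a), and put $g(x)=\delta_\tau(x)-x$.

*Step 1. A differential equation for $g$.* Let $D$ denote differentiation, and define

$$V_n[G]=\sum_{d=0}^n\binom nd D^d(G^{\,n-d}),\qquad U_\eta[G]=\sum_{\nu=0}^{q/2}\binom q{2\nu}(EZ^{2\nu})\,\eta^\nu\,V_{q-2\nu}[G].$$

Thus $U_0=V_q$. Expand $R(\theta,\delta_\tau)=E(Z+g(\theta+Z))^q$ by means of

$$z^j=\sum_\nu\binom j{2\nu}(EZ^{2\nu})He_{j-2\nu}(z),\qquad E[He_d(Z)f(\theta+Z)]=D^d(\phi*f)(\theta).$$

By (A), this gives $R=\phi*U_1[g]$ in the sense of tempered distributions. The polynomial $R$ also equals $\phi*\Pi$ for a polynomial $\Pi$ of the same degree. Convolution with $\phi$ is injective on tempered distributions, and $g$ is smooth. Therefore

$$U_1[g]=\Pi\quad\text{on }\mathbb R. \tag{1.1}$$

By (B), $\Pi$ is not constant.

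We shall study the more general equation

$$U_\eta[G]=f,\qquad \eta\in\mathbb C,\quad f\text{ holomorphic}, \tag{1.2}$$

because of the following scaling rule for solutions of (1.1):

$$G(t)=\lambda^{-1}g(z_0+t/\lambda)\quad\Longrightarrow\quad U_{\lambda^{-2}}[G](t)=\lambda^{-q}\,\Pi(z_0+t/\lambda). \tag{1.3}$$

*Step 2. Algebraic singularities of (1.2).* Let $f$ be holomorphic at $0$, and let

$$G(t)=\sum_m w_mt^{m-1}$$

be a convergent Puiseux series that solves (1.2). The indices $m$ are rational, have a common denominator and are bounded below. We claim:

(L1) $G$ is single-valued and meromorphic at $0$.

(L2) If $G$ has a pole at $0$, then $G(t)=c/t+O(t)$, where $L^{(1)}_{q-1}(c)=0$. In particular $c>0$.

(L3) A solution with a pole at $0$ is determined by $c$, $\eta$ and $f$.

The expression $U_\eta[G]$ is a linear combination of terms $\eta^\nu D^d(G^j)$ with $j+d+2\nu=q$. After multiplication by $t^q$, such a term is a sum of monomials

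$$\eta^\nu\,(M-j)_d\;w_{m_1}\cdots w_{m_j}\;t^{M+2\nu},\qquad M=m_1+\dots+m_j, \tag{1.4}$$

where $(y)_d=y(y-1)\cdots(y-d+1)$. The right side $t^qf$ contains only integer powers that are at least $q$.

Suppose that the least index $m_0$ with $w_{m_0}\ne0$ is negative. Then the power $t^{qm_0}$ arises only from $G^q$ and cannot cancel. So all indices are nonnegative. Put $c=w_0$ and

$$Q(c,y)=\sum_{d=0}^{q-1}(-1)^d\binom{q-1}d(y)_d\,c^{\,q-1-d}.$$

We use the identities

$$(m-q+d)_d=(-1)^d(q-1-m)_d,\qquad \binom qd(q-1)_d=\binom{q-1}d(q)_d,\qquad (q-d)\binom qd=q\binom{q-1}d .$$

They show that the constant term of $t^qU_\eta[G]$ is

$$c\,Q(c,q)=-(q-1)!\;c\,L^{(1)}_{q-1}(c),$$

and that for $m>0$ the coefficient of $t^m$ is

$$q\,Q(c,q-1-m)\,w_m+\{\text{a polynomial in }\eta\text{ and the }w_{m'}\text{ with }m'<m\}. \tag{1.5}$$

Hence $c=0$ or $L_{q-1}^{(1)}(c)=0$.

If $c=0$, then $Q(c,y)=-(y)_{q-1}$, which is nonzero for noninteger $y$. If $c\ne0$, then $c$ has degree $q-1$ over the rationals, by Schur's theorem. For rational $y\ne q$, the polynomial $Q(\cdot,y)-Q(\cdot,q)$ has rational coefficients and degree exactly $q-2$, with leading coefficient $(q-1)(q-y)$. It cannot vanish at $c$. Thus, when $c\neq0$,

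$$Q(c,q-1-m)\ne0\quad\text{for every rational }m>0. \tag{1.6}$$

Suppose that $m$ is the least noninteger index with $w_m\ne0$. By (1.4), the term in braces in (1.5) vanishes. So $Q(c,q-1-m)w_m=0$, which is impossible in both cases. This proves (L1).

If $c\ne0$, then (1.5) and (1.6) determine $w_1,w_2,\dots$ recursively. For $m=1$ the term in braces is absent, so $w_1=0$. This proves (L2) and (L3).

*Step 3. The function $g$ is meromorphic in the plane.* The equation $F(x,x+g(x))=0$ shows that $g$ is algebraic over the field of meromorphic functions on $\mathbb C$. Consider its minimal polynomial. Let $S$ be the discrete closed set consisting of the poles of the coefficients and the zeros of the discriminant.

Then $g$ can be continued along every path in $\mathbb C\setminus S$. Near a point of $S$, each branch is a convergent Puiseux series with finitely many negative powers. Every branch satisfies (1.1), so by (L1) none is ramified. By the monodromy theorem, $g$ extends to a meromorphic function on $\mathbb C$.

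*Step 4. Two uniform estimates.* There are constants $K$ and $\rho\in(0,1/2]$, depending only on $q$, with the following property. Let $G$ be a meromorphic solution of (1.2) in $|t|<1$, with $|\eta|\le1$ and $|f|\le2$.

(E1) If $G$ has no pole in $|t|<s$, where $s\le1$, then $|G(0)|\le K/s$.

(E2) If $G$ has a pole at $0$ with residue $c$, then $|G(t)-c/t|\le1/\rho$ for $0<|t|<\rho$. In particular there is no other pole in this disc.

In this step $C$ denotes constants that depend only on $q$.

For (E1), we may decrease $s$ slightly and assume that $G$ is holomorphic on the closed disc and not identically zero. Let $t_1$ maximize $(s-|t|)|G(t)|$, and put $s_1=s-|t_1|$ and $A=|G(t_1)|$. Then $|G|\le2A$ on $|t-t_1|\le s_1/2$. Cauchy's estimate gives

$$|D^d(G^j)(t_1)|\le CA^js_1^{-d}\le CA^js_1^{\,j-q}\qquad(j+d\le q).$$

Solving (1.2) for the term $G^q$, we obtain $(As_1)^q\le C\sum_{j<q}(As_1)^j$. Hence $s|G(0)|\le As_1\le K$.

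For (E2), note that $c$ takes finitely many values and that $Q(c,q-1-m)$ has degree $q-1$ in $m$. By (1.6), $|Q(c,q-1-m)|\ge m^{q-1}/C$ for all integers $m\ge1$. The numerical factors in those monomials (1.4) that contribute to $t^m$ are at most $Cm^{q-1}$ in modulus. The Taylor coefficients of $f$ are at most $2$ in modulus. So, with $W=\sum_{m\ge1}|w_m|t^m$, the number $|w_m|$ is at most the coefficient of $t^m$ in

$$C\Big\{\sum_{j=2}^qW^j+\frac{t^2}{1-t}(1+W)^q\Big\}.$$

That coefficient involves only $w_1,\dots,w_{m-1}$. The sums $W_N=\sum_{m=1}^N|w_m|\rho^m$ therefore satisfy

$$W_0=0,\qquad W_{N+1}\le C\Big\{\sum_{j=2}^qW_N^{\,j}+2\rho^2(1+W_N)^q\Big\}.$$

Choose $\varepsilon\in(0,1]$ with $C\sum_{j=2}^q\varepsilon^j\le\varepsilon/2$, and then $\rho$ with $2^{q+1}C\rho^2\le\varepsilon/2$. By induction $W_N\le\varepsilon$ for all $N$, and (E2) follows.

The operator $U_\eta$ commutes with translations, so Steps 2 and 4 apply around any point.

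*Step 5. The function $g$ has finitely many poles.* Suppose that it has poles $z_n\to\infty$. Choose $\lambda_n$ with $\lambda_n^q=\Pi(z_n)$. Since $\Pi$ is not constant, $|\lambda_n|\to\infty$. By (1.3), the functions

$$G_n(t)=\lambda_n^{-1}g(z_n+t/\lambda_n)$$

solve (1.2) with $\eta_n\to0$ and with $f_n\to1$ locally uniformly.

By (E2), in any fixed disc the poles of $G_n$ are eventually at mutual distance at least $\rho$. Pass to a subsequence along which the poles converge locally to a discrete set $S_\infty\ni0$, with residues that are eventually constant. By (E1) and Montel's theorem, a further subsequence converges locally uniformly off $S_\infty$ to a function $G$. By (E2), $G$ has a simple pole at each point of $S_\infty$. Thus $G$ is meromorphic in $\mathbb C$, has a pole at $0$, and satisfies

$$V_q[G]=1 .$$

Let $\omega=e^{2\pi i/q}$. The function $\omega G(\omega t)$ satisfies the same equation and has the same residue $c$ at $0$. By (L3), $\omega G(\omega t)=G(t)$.

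Suppose that $G$ has a pole $t_1\ne0$. Then $t_1$, $\omega t_1$ and $\omega^2t_1$ are poles with equal residues, and (L3) gives

$$G(t_1+t)=G(\omega t_1+t)=G(\omega^2t_1+t).$$

So $G$ has the periods $(\omega-1)t_1$ and $\omega(\omega-1)t_1$. Their ratio is not real, because $q\ge4$. Hence $G$ is elliptic, and its residues in a period parallelogram sum to zero. This contradicts their positivity.

Therefore $0$ is the only pole. The function $G-c/t$ is entire. It is bounded by (E1), and it vanishes at $0$ by (L2). So $G=c/t$. But then $V_q[G]=cQ(c,q)t^{-q}=0$, again a contradiction.

*Step 6. The function $g$ has no poles.* For large $|z_0|$, apply (1.3) with $\lambda^q=\Pi(z_0)$, and then (E1) with $s=1$. This gives $|g(z_0)|\le K|\Pi(z_0)|^{1/q}$. Hence $g$ is rational. By (A) and (L2),

$$g(z)=\alpha-\beta z+\sum_{j=1}^J\frac{c_j}{z-z_j},\qquad c_j>0 .$$

Since $g$ is real and finite on $\mathbb R$, the numbers $\alpha,\beta$ are real and the poles come in nonreal conjugate pairs. By (B), $\beta\ge0$.

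Suppose that $J>0$, and let $z_1$ be a pole with largest imaginary part. By (L2), the Laurent expansion at $z_1$ has no constant term, so

$$\alpha-\beta z_1+\sum_{j\ne1}\frac{c_j}{z_1-z_j}=0. \tag{1.7}$$

Every term has nonpositive imaginary part, and the term with $z_j=\bar z_1$ has negative imaginary part. This is impossible. Thus $J=0$, which proves (b).

*Step 7. Priors with an affine Bayes estimator.* Since $\delta_\tau'>0$, and by (B), an affine $\delta_\tau$ has slope $b\in(0,1)$. After a translation it suffices to find the priors with $\delta_\tau(x)=bx$. Put

$$\sigma^2=\frac b{1-b},\qquad d\Lambda=\frac{d\tau}{\phi_\sigma},\qquad H(y)=\int\phi_{\sqrt b}(y-\theta)\,d\Lambda(\theta).$$

The identity $\phi(x-\theta)\phi_\sigma(\theta)=\phi_{\sqrt{1+\sigma^2}}(x)\,\phi_{\sqrt b}(bx-\theta)$ shows that $H$ is finite everywhere. It also shows that $\delta_\tau(x)\equiv bx$ if and only if

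$$\int(y-\theta)^{q-1}\phi_{\sqrt b}(y-\theta)\,d\Lambda(\theta)=0\quad\text{for all }y. \tag{1.8}$$

Taking Fourier transforms, one finds that $u^n\phi_{\sqrt b}(u)=(-i\sqrt b)^nHe_n(-i\sqrt b\,D)\phi_{\sqrt b}(u)$. We may differentiate $H$ under the integral, since it is a Gaussian function times an everywhere finite Laplace transform. So (1.8) says that $He_{q-1}(-i\sqrt b\,D)H=0$, that is,

$$H(y)=\sum_{\xi\in\Xi}B_\xi e^{i\xi y/\sqrt b}.$$

If $\Lambda$ has the density $T$ of Section 1, then $H$ has this form, with $B_\xi=A_\xi e^{-\xi^2/2}$. Conversely, if $H$ has this form, it is bounded. Then $\Lambda[y,y+1]$ is bounded in $y$, so $\Lambda$ is tempered. Injectivity of Gaussian convolution shows that $\Lambda$ has the density $T$ with $A_\xi=B_\xi e^{\xi^2/2}$. $\square$

We turn to $P_k$. Put $m_j=\infty$ for $j>k$. Let $P^\circ\supseteq P_k$ be the class defined by the constraints with $2j\le q$ alone. Let $v\le v^\circ$ be the minimax risks over $P_k$ and $P^\circ$. Finally, let $\mathcal M$ be the set of modulated normal priors $\tau\in P_k$ with

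$$\mu=0\qquad\text{and}\qquad E_\tau\theta^{2j}=m_j,\quad j=1,\dots,q/2 .$$

**THEOREM 2.** *Let $q\ge4$ be even. A least favorable prior in $P_k$ exists, and the minimax estimator is unique.*

(i) *If $\mathcal M\ne\varnothing$, the minimax estimator is linear, and $\mathcal M$ is the set of all least favorable priors.*

(ii) *If $\mathcal M=\varnothing$, the minimax estimator is not affine, and every least favorable prior is discrete. Its support is finite if $v<v^\circ$ and infinite if $v=v^\circ$. In particular, the support is infinite when $2k\le q$.*

PROOF. The class $P_k$ is convex and weakly compact, so the first assertions follow from (C) and (D). Let $\tau^*$ be any least favorable prior, $\delta^*$ the minimax estimator and $R$ its risk function. Since $v>0$, $\tau^*$ is not a point mass. By uniqueness and the symmetry of $P_k$, $\delta^*$ is odd.

By (C), $r(\tau,\delta^*)\le v$ on $P_k$. The point mass at $0$ satisfies all the constraints strictly. Apply the Lagrange multiplier theorem [Luenberger (1969), Section 8.3] on the convex set of finitely supported priors, and evaluate at point masses. We obtain $a_j\ge0$ such that

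$$R(\theta)\le v+\sum_{j:\,m_j<\infty}a_j(\theta^{2j}-m_j)\quad\text{for all real }\theta. \tag{2.1}$$

Integration against $\tau^*$ shows that equality holds on the support of $\tau^*$, and that $E_{\tau^*}\theta^{2j}=m_j$ whenever $a_j>0$.

For $0<b<1$, the risk of $bx$ is

$$E\big(bZ-(1-b)\theta\big)^q=\sum_{j=0}^{q/2}\binom q{2j}b^{q-2j}(1-b)^{2j}(EZ^{q-2j})\,\theta^{2j}. \tag{2.2}$$

All $q/2+1$ coefficients are positive.

Suppose that $\delta^*$ is affine. By Theorem 1, $\delta^*(x)=bx$ and $\tau^*$ is modulated normal with $\mu=0$. Its support is the whole line, so (2.1) is an identity. Comparison with (2.2) gives $m_j<\infty$ and $a_j>0$ for $j\le q/2$. Hence $\tau^*\in\mathcal M$.

Conversely, let $\tau_0\in\mathcal M$ have Bayes estimator $bx$. By (2.2), every $\tau\in P_k$ satisfies

$$r(\tau)\le r(\tau,bx)\le r(\tau_0,bx)=r(\tau_0).$$

So $\tau_0$ is least favorable and $\delta^*(x)=bx$. This proves (i), and shows that $\delta^*$ is not affine when $\mathcal M=\varnothing$.

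Now let $\mathcal M=\varnothing$. If the support of $\tau^*$ had an accumulation point, the entire function $R$ would equal the polynomial in (2.1). By Theorem 1, $\delta^*$ would be affine. So $\tau^*$ is discrete.

If $v<v^\circ$, then $a_j>0$ for some $j>q/2$, since otherwise (2.1) would give $v^\circ\le v$. As $R(\theta)=O(1+\theta^q)$, equality in (2.1) holds only on a bounded set. The support is therefore finite.

If $v=v^\circ$, then $\tau^*$ is also least favorable in $P^\circ$. Suppose that its support is bounded. Then $\delta^*$ is bounded, so $R(t)/t^q\to1$ as $t\to\infty$. Put $M=E_{\tau^*}\theta^q$. This is the Bayes risk of the estimator $0$, so $M\ge v$. Let $\tau_t$ put mass $M/t^q$ at $t$ and the remaining mass at $0$. For large $t$ we have $\tau_t\in P^\circ$, and

$$r(\tau_t,\delta^*)\to R(0)+M>v .$$

Here $R(0)>0$ because $\delta^*$ is strictly increasing. This contradicts (C) for $P^\circ$. $\square$

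The next theorem shows that case (i) is not exceptional, even though all $q/2$ constraints must hold with equality.

**THEOREM 3.** *Let $q\ge4$ be even.*

(i) *Distinct modulated normal priors have distinct vectors $(E\theta,\dots,E\theta^q)$. These vectors cover a neighborhood in $\mathbb R^q$ of the moment vector of every nondegenerate normal distribution.*

(ii) *For $k=q/2$, the minimax estimator over $P_k$ is linear for all $(m_1,\dots,m_k)$ in an open set that contains the curve of even moments of $N(0,\sigma^2)$, $\sigma>0$. At points of this set off the curve, every least favorable prior is neither normal nor discrete.*

(iii) *For $q=4$ and $k=2$, the minimax estimator is linear if and only if*

$$m_1=\sigma^2(1-us),\qquad m_2=\sigma^4(3-6us+us^2),\qquad s=3(1+\sigma^2),$$

*for some $\sigma>0$ and some $u$ with*

$$-\frac1{e^{s/2}-1}\le u\le\frac1{e^{s/2}+1}.$$

*It is then $\sigma^2x/(1+\sigma^2)$.*

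PROOF. Put $y_\xi=i\xi\sigma^2/\sqrt b$ and $u_\xi=A_\xi e^{-\xi^2\sigma^2/(2b)}$. The total mass is $\sum_\xi u_\xi=1$, so the moment generating function of a modulated normal prior is

$$e^{\mu t+\sigma^2t^2/2}\Big\{1+\sum_{\xi\ne0}u_\xi\big(e^{y_\xi t}-1\big)\Big\},\qquad u_{-\xi}=\bar u_\xi. \tag{3.1}$$

All sufficiently small values of the $u_\xi$, $\xi\ne0$, give positive densities, locally uniformly in $\sigma$. At a point where these $u_\xi$ vanish, the cumulants $\kappa_j$ have differentials

$$d\kappa_1=d\mu+\sum_{\xi\neq0} y_\xi\,du_\xi,\qquad d\kappa_2=d(\sigma^2)+\sum_{\xi\neq0} y_\xi^2\,du_\xi,\qquad d\kappa_j=\sum_{\xi\neq0} y_\xi^{\,j}\,du_\xi\quad(3\le j\le q).$$

The $q-2$ numbers $y_\xi$ are distinct and nonzero. By Vandermonde's determinant, the map from the $q$ real parameters to $(\kappa_1,\dots,\kappa_q)$ has an invertible differential. The inverse function theorem gives the second assertion of (i).

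Let $\tau_1,\tau_2$ be modulated normal with the same first $q$ moments. The risk of $\delta_{\tau_2}$ is a polynomial of degree $q$, so

$$r(\tau_1)\le r(\tau_1,\delta_{\tau_2})=r(\tau_2).$$

By symmetry equality holds, and $\delta_{\tau_1}=\delta_{\tau_2}$. Thus the two priors share $\mu$ and $\sigma$. By (3.1), they share the sums $\sum u_\xi y_\xi^{\,j}$ for $1\le j\le q$, and hence the $u_\xi$. This proves (i).

For (ii), apply (i) to the vector with even moments $m_j$ and odd moments $0$. The resulting prior equals its reflection, by the uniqueness in (i). So $\mu=0$ and the prior lies in $\mathcal M$. Now use Theorem 2(i).

For (iii), $\Xi=\{0,\pm\sqrt3\}$. With $\zeta=\sqrt{3/b}$, the modulated normal densities with $\mu=0$ are proportional to

$$\phi_\sigma(\theta)\,(1+\gamma\cos\zeta\theta+\gamma'\sin\zeta\theta),\qquad\gamma^2+\gamma'^2\le1. \tag{3.2}$$

Here $\sigma^2\zeta^2=s$. Put $u=\gamma/(e^{s/2}+\gamma)$, which ranges over the stated interval. The even part of the moment generating function is

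$$e^{\sigma^2t^2/2}\{1+u(\cos(\sigma\sqrt s\,t)-1)\}.$$

Its second and fourth derivatives at $0$ are the stated $m_1$ and $m_2$. Theorem 2 completes the proof. $\square$

REMARKS. (a) For weak signals the region in Theorem 3(iii) is wide. At $\sigma^2=0$ the ratio $m_2/m_1^2$ extends to $3/(1-3u)$, which runs from $1.611\ldots$ to $6.626\ldots$. The map $(\sigma^2,u)\mapsto(m_1,m_2/m_1^2)$ has nonzero Jacobian there. Hence for each $\kappa\in[1.62,6.62]$, with $m_2=\kappa m_1^2$ and $m_1$ small enough, a linear estimator is exactly minimax under fourth power loss. Under squared error, Feldman's theorem gives a discrete prior for every $\kappa<3$.

When $|\gamma|<1$, the coefficient $\gamma'$ in (3.2) can vary. The least favorable prior is then not unique, and it need not be symmetric.

(b) Consider the class $\{\tau:E_\tau|\theta|^p\le m\}$ of Donoho and Johnstone (1994), with real $p>0$ and $0<m<\infty$. *For even $q\ge4$, least favorable priors exist and are all discrete. Their supports are finite if $p>q$ and infinite if $p\le q$.* In particular, for $p=q$ the normal prior is never exactly hardest.

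Existence follows as in Theorem 2. So does the inequality $R(\theta)\le v+a(|\theta|^p-m)$, with equality on the support, where $v$ now denotes the minimax risk over this class. By (B), $a>0$.

Suppose that the support accumulates. Since $R$ is even, $R(\theta)-v+am=a\theta^p$ on a set of positive $\theta$ with an accumulation point $\theta_0\ge0$. If $\theta_0>0$, the equation extends to $(0,\infty)$. In either case it holds along a sequence decreasing to $0$. The left side is entire, so its leading Taylor term shows that $p$ is an integer. Then $R$ is a polynomial with at most two terms, which contradicts Theorem 1 and (2.2).

For $p>q$ the support is bounded, by (A). For $p\le q$ it is unbounded, because the priors $\tau_t$ from the proof of Theorem 2 belong to the class for large $t$.

(c) Theorem 2 also decides when linear shrinkage is asymptotically minimax for many means. Observe independent $X_i\sim N(\theta_i,1)$, $i\le n$, with loss $n^{-1}\sum(\hat\theta_i-\theta_i)^q$. Let $\Theta_n$ be the set of vectors whose empirical distribution lies in $P_k$. *The minimax risk over $\Theta_n$ tends to $v$, and some sequence $b_nX$ attains this limit if and only if $\mathcal M\ne\varnothing$.*

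The first assertion is the usual minimax Bayes argument [compare Donoho and Johnstone (1994)]. Applied to each coordinate, $\delta^*$ has risk at most $v$. For $\tau\in P_k$ and $A>1$, let $\tau_A$ be the law of $(1-1/A)\theta1_{\{|\theta|\le A\}}$. It satisfies the constraints strictly, so $\tau_A^{\otimes n}(\Theta_n)\to1$. The Bayes estimator for $\tau_A^{\otimes n}$ conditioned on $\Theta_n$ takes values in $[-A,A]^n$. Hence the minimax risk is at least

$$r(\tau_A)-(2A)^q\,\tau_A^{\otimes n}(\Theta_n^c).$$

Take $\tau=\tau^*$, let $n\to\infty$ and then $A\to\infty$, and use (D).

If $\mathcal M\neq\varnothing$, then $\delta^*$ is linear and attains the limit. Conversely, suppose that $b_nX$ attains it. The risk at $0$ shows that $b_n$ is bounded. The same priors show that any limit point $b$ satisfies $r(\tau_A,bx)\le v$ for all $\tau\in P_k$. By Fatou's lemma $bx$ is minimax over $P_k$, so $\mathcal M\ne\varnothing$.

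Our last theorem allows odd moments and lower bounds, as in Feldman's second theorem. In this generality we do not assert that a least favorable prior exists.

**THEOREM 4.** *Let $q\ge4$ be even. Let $P$ consist of all priors with $E|\theta|^N<\infty$ whose vector $(E\theta,\dots,E\theta^N)$ lies in a given subset of $\mathbb R^N$. Then every least favorable prior in $P$ is modulated normal or discrete.*

*Conversely, every modulated normal prior is the unique least favorable prior among all priors with the same first $q$ moments. In particular, if the first $q$ moments are prescribed and are sufficiently close to those of a given nondegenerate normal distribution, the minimax estimator is affine.*

PROOF. Let $\tau^*$ be least favorable in $P$, and put $R=R(\cdot,\delta_{\tau^*})$. Then $\tau^*$ is also least favorable in the convex class $P^*\subseteq P$ of priors that share its first $N$ moments.

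Suppose that its support accumulates inside a bounded open interval $I$. We use Feldman's perturbation. Let $\pi$ be the projection of $R$ in $L_2(\tau^*|_I)$ onto the polynomials of degree at most $N$, and put $\psi=(R-\pi)1_I$. For small $\varepsilon>0$, the measure $(1+\varepsilon\psi)\tau^*$ belongs to $P^*$. By (C),

$$0\ge\int R\psi\,d\tau^*=\int\psi^2\,d\tau^* .$$

So $R=\pi$ on the part of the support that lies in $I$, and hence everywhere, by (A). By Theorem 1, $\tau^*$ is modulated normal.

Conversely, let $\tau_0$ be modulated normal, and let $\tau$ share its first $q$ moments. Then $r(\tau)\le r(\tau,\delta_{\tau_0})=r(\tau_0)$. Equality forces $\delta_\tau=\delta_{\tau_0}$. In that case $\tau$ is modulated normal by Theorem 1, and $\tau=\tau_0$ by Theorem 3(i). The last assertion follows from Theorem 3(i) and (C). $\square$
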